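# Deterministic Truthful Auctions for Device-to-Device Load Balancing with Per-User Private Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a device-to-device load balancing (D2D-LB) auction, a device bids separately for each user whose traffic it can relay and wins at most one bid. It therefore holds several private costs, and single-parameter theory does not guarantee truthfulness. We ask how much of a load-balancing target can be served by an auction that is deterministic, runs in polynomial time, and is truthful for such devices. We study one time slot with $n$ devices, public bid amounts, user and base-station capacities, and a feasible target $D$. Serving all of $D$ is NP-hard, and the standard maximal-in-range construction loses a factor of order $\log n$. We reduce the loss to almost a constant. If costs lie in a public range of ratio $\psi$, our auction serves $D/2^{O(\log^*(n\psi))}$ at no more than $3.5$ times the optimal social cost of the full target, with no assumption on bid sizes. If every bid amount is at most $\epsilon^3D/(2\ln 2\phi)$, where $\phi$ is the spread of the unit costs and $\epsilon\le 1/100$, a second auction serves $(1/8-\epsilon)D$ and pays no more than that optimal cost.**

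***Index Terms*—Device-to-device load balancing, procurement auctions, multi-parameter mechanism design, deterministic truthfulness, bicriteria approximation.**

## I. Introduction

A congested cell can shed traffic by paying nearby devices to relay it to idle base stations (BSs). Hajiesmaili, Deng, Chen and Li [1] model this as a procurement auction. In each time slot, the cellular service provider (CSP) buys bids to meet a traffic target, subject to the demands of the users and the spare capacities of the BSs. They seek an auction that is deterministic, efficient and truthful, and they derive truthfulness from Myerson's theorem [2].

That theorem concerns agents with one private number. A relay has a different link, and so a different private cost, for every user. It can lie about one link in order to be assigned another, and no payment rule prevents this under the greedy allocation of [1] (Proposition 1). Meeting the whole target is also NP-hard, whatever the cost. This leads to our question:

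*How much of the target can a deterministic polynomial-time auction serve, at near-optimal cost, when every device may misreport all of its costs?*

**Theoretical Challenges and Approaches.** If a suitable price per unit of traffic were known, the CSP could post it to the devices one at a time. The difficulty is to find that price.

First, the price offered to a device must be computed without its bids, so different devices may see different prices. Each then has a different picture of which users are already served, and all may choose the same user. A random rounding threshold usually prevents this, but a fixed threshold can be hit exactly. We run two posted-price markets from opposite ends of the device list and move the boundary between them continuously. A market is fully closed whenever its price is in doubt.

Second, removing one device can change the price by an enormous factor. We construct a short list of candidate prices whose weights are stable under such removals. We then assign devices to candidates so that a sizable block of them receives a common price.

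Third, one large bid may determine the optimum. We add a second-price offer for large bids, together with a runner-up offer that covers the case of a near tie.

**Summary of Contributions and Paper Organization.** Sec. II reviews related work, Sec. III gives the model, and Sec. IV presents the obstacles and a basic tool. Sec. V treats large markets (Theorem 1). Sec. VI contains the main result (Theorem 2), which allows arbitrary bid sizes. Table I compares the guarantees. Sec. VII concludes, and all proofs are in the Appendix.

**TABLE I. Deterministic auctions for one slot with a feasible target**

| Auction | Extra assumption | Truthful for several costs? | Polynomial? | Traffic | Cost |
|---|---|---|---|---|---|
| VCG | none | yes | no, unless P = NP | $D$ | OPT |
| Greedy rule of [1] | none | no | yes | not always $D$, unless P = NP | — |
| One size class (Sec. II) | none | yes | yes | $\Omega(D/\log n)$ | OPT |
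| Theorem 1 | amounts $\le\epsilon^3D/(2\ln2\phi)$ | yes | yes | $(1/8-\epsilon)D$ | OPT, also in payments |
| Theorem 2 | public cost range | yes | yes | $D/2^{O(\log^*(n\psi))}$ | $3.5\,$OPT |

## II. Related Work

**Truthful Procurement.** Monotone algorithms give deterministic truthful mechanisms for single-minded agents [4], and deterministic clock auctions are known for single-parameter sellers under a budget [5]. For agents with several costs, the usual remedy is randomization [6], [7]. Neogi, Pashkovich and Swamy [8] study multi-parameter sellers under a known budget. In our problem the target is known and the scale of the cost is not.

**Maximal-in-Range Auctions.** The standard deterministic technique applies VCG payments to a restricted set of outcomes [9], [10]. Here one would fix a size $g$, treat every bid of amount at least $g$ as having amount $g$, and solve a minimum-cost flow problem. Searching over $O(\log n)$ sizes serves $\Omega(D/\log n)$. We know of no earlier deterministic truthful polynomial-time auction with a better guarantee for this problem.

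**Consensus Estimates.** Goldberg and Hartline [11] introduced random rounding to make leave-one-out estimates agree; see also [12], [13]. Aggarwal et al. [14] derandomize auctions for digital goods, where buyers do not compete for capacity. Treating the best bidder separately in a posted-price auction goes back at least to [15].

**Interior Points.** The recursion in Lemma 3 adapts an idea from differentially private algorithms for the interior point problem [16]–[18]. Those algorithms are randomized. We need a deterministic version with Lipschitz weights, and we prove it in full.

## III. The Single-Slot Auction Model

We use the single-slot model of [1]. The devices are $U=\{1,\dots,n\}$, and device $u$ is attached to BS $s(u)$. A bid $e=(u,l)$ offers to relay a public amount $a_e>0$ for user $l$ at a private cost $b_e\in(0,\infty]$. An infinite cost means that the device declines.

The CSP selects at most one bid per device and routes traffic $y_e\le a_e$ on each selected bid. The traffic of user $l$ is at most $M_l$, and the traffic through BS $s$ is at most $C_s$. The *social cost* is the sum of the selected costs, regardless of $y$. Once the winners are known, the CSP *serves* the largest possible $\sum_e y_e$, which is a maximum flow.

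Let OPT be the least social cost of serving $D$. As in [1], we assume that the target is feasible, so $\mathrm{OPT}<\infty$. Without loss of generality,
$$a_{u,l}\le\min\{M_l,\,C_{s(u)},\,D\}.\tag{1}$$
Let $\phi$ be the ratio of the largest to the smallest unit cost $b_e/a_e$ among the finite bids. We write $\langle z\rangle=\min\{1,\max\{0,z\}\}$.

**Definition 1.** *An auction is truthful if reporting its true cost vector maximizes each device's payment minus cost, whatever the others report. It is individually rational if this utility is nonnegative.*

Our auctions give each device a *menu* of prices for some of its bids. The device wins the bid with the largest nonnegative price minus reported cost, if there is one, and is paid that price. Ties follow a fixed priority order. If no menu depends on its recipient's report, the auction is truthful and individually rational.

## IV. Obstacles and a Basic Tool

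### A. Two Obstacles

**Proposition 1.** *No payment rule makes the single-slot allocation of [1, Algorithm 1] truthful for a device with two private costs.*

The second obstacle is computational. With one uncapacitated BS, the largest feasible target is the optimum of *maximum budgeted allocation*, which assigns items $u$ to buyers $l$ to maximize $\sum_l\min\{M_l,\sum_{u\to l}a_{u,l}\}$. It is NP-hard to approximate this problem within $15/16+\epsilon$ for any $\epsilon>0$ [3]. Trying a geometric grid of targets shows that, unless P = NP, no polynomial-time auction always serves $(15/16+\epsilon)D$. A constant-factor loss of traffic is thus unavoidable.

### B. Supply and Posted-Price Runs

Fix a set of *admissible* bids, all of amount at most $\bar a$. For $X\subseteq U$, let $\mathcal P(X)$ contain the vectors $x\ge0$ that are supported on the finite admissible bids of $X$ and satisfy, for all $u$, $l$ and $s$,
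$$\sum_l x_{u,l}\le1,\qquad \sum_u a_{u,l}x_{u,l}\le M_l,\qquad \sum_{(u,l):\,s(u)=s}a_{u,l}x_{u,l}\le C_s .$$
The *supply* of $X$ at unit price $\lambda$ is the value of the linear program
$$\Phi_\lambda(X)=\max_{x\in\mathcal P(X)}\sum_e\left(a_e-b_e/\lambda\right)x_e .$$

A *run* with price $\lambda$ and quota $Q$ is a simulation that visits a sequence of devices, starting from full capacities. For each admissible bid $e$ of the current device, let $g_e$ be the minimum of $a_e$ and the residual capacities of its user and BS. The run offers $\lambda g_e$ for $e$, computes the device's choice from its report, and *collects* and reserves $g_e$ for the chosen bid. It stops once it has collected at least $Q$.

The offers to a device depend only on its predecessors in the sequence. A run collects less than $Q+\bar a$, and any subset of its reservations is a feasible flow.

**Lemma 1.**

*(a) $\Phi_\lambda(X)$ is nondecreasing in $\lambda$ and $X$, is subadditive in $X$, and satisfies $\Phi_\lambda(\{u\})\le\bar a$.*

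*(b) If admissible bids of $X$ can serve $Y$ at cost $c$, then $\Phi_\lambda(X)\ge Y-c/\lambda$.*

*(c) If $X$ is an initial segment of a run's sequence, the run collects at least $\min\{Q,\Phi_\lambda(X)/3\}$ from $X$.*

## V. Auction Design for Large Markets

### A. Algorithm Design

In this section all bids are admissible, and $\bar a$ is the largest amount. Fix a rational $\epsilon\in(0,1/100]$ and put $Q=D/8$. Let
$$V_u(t)=\min\Big\{\sum_e b_ex_e:\ x\in\mathcal P(U\setminus u),\ \sum_e a_ex_e\ge t\Big\}.$$
Put $m=\lfloor\epsilon D/\bar a\rfloor$, $t_i=D-(m-i)\bar a$ and $L(z)=\lfloor\log_{1+\epsilon}z\rfloor$. Define
$$\mu_u=\frac1m\sum_{i=0}^{m-1}L\big(V_u(t_i)\big),\qquad \lambda_j=\frac{(1+\epsilon)^{j-1}}{2(Q+\bar a)}\quad(j\in\mathbb Z).$$
Thus $\mu_u$ estimates the logarithm of the cost of the target without using the report of $u$. If $m=0$ or some $V_u(t_i)$ with $i<m$ is infinite, $u$ receives no offer.

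**Algorithm 1: The menu of device $u$ in a large market**

1. Let $z_u$ be the distance from $\mu_u$ to the nearest odd integer, and put $q_u=\langle 2z_u-1/2\rangle$.
2. If $q_u>0$, let $j$ be the even integer nearest to $\mu_u$. Simulate the *even run*, with price $\lambda_j$ and quota $Q$, in the order $1,\dots,n$. If it collects less than $q_uQ$ before $u$, give $u$ this run's offers and stop.
3. If $q_u<1$, let $j$ be the odd integer nearest to $\mu_u$. Simulate the *odd run*, with price $\lambda_j$ and quota $Q$, in the order $n,\dots,1$. Give $u$ this run's offers, if any.

Devices may disagree about where one run hands over to the other. The disputed devices come last in both runs, so they disturb nobody else.

### B. Performance Analysis

**Lemma 2.** *Suppose that $\bar a\le\epsilon^3D/(2\ln2\phi)$. Then $|\mu_u-\mu_v|\le\epsilon$ for all $u,v$. Every integer $j$ within distance $1$ of some $\mu_u$ satisfies*
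$$\lambda_j(Q+\bar a)\le\mathrm{OPT}/2,\qquad \Phi_{\lambda_j}(U)\ge(3/4-2\epsilon)D.$$

**Theorem 1.** *Algorithm 1 is deterministic, truthful and individually rational, and runs in time polynomial in the input length and $1/\epsilon$. If the target is feasible and $\bar a\le\epsilon^3D/(2\ln2\phi)$, it serves at least $(1/8-\epsilon)D$ and its total payment is at most* OPT.

The auction does not need to know $\phi$, and it remains truthful when the size condition fails.

## VI. Auction Design for Arbitrary Bid Sizes

We now assume that all finite costs lie in a public interval $[b_{\min},b_{\max}]$ with $b_{\min}>0$, and put $\psi=b_{\max}/b_{\min}$.

### A. A Stable Short List of Prices

A *profile of length $R\ge1$* is a nondecreasing function $F:\mathbb Z\to[0,1]$ with $F(j)=0$ for $j<0$ and $F(j)=1$ for $j\ge R$. A level $j$ is *interior* if $F(j)>0$ and $F(j-1)<1$.

**Definition 2.** *An $(r,\Lambda)$-rule assigns weights $w_j(F)\in[0,1]$ to every profile so that:*

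1. *at most $r$ weights are positive, all at interior levels;*
2. *some weight equals $1$;*
3. *$|w_j(F)-w_j(F')|\le\Lambda\|F-F'\|_\infty$ for all $j,F,F'$.*

Let $R_0=R$ and $R_{i+1}=\lceil\log_2(R_i+1)\rceil$.

**Lemma 3.** *For every $i\ge0$, profiles of length $R$ have a $(2\cdot22^i,\ 4\cdot6^iR_i)$-rule computable in polynomial time.*

### B. Algorithm Design

Put $R=\lceil\log_2(8n\psi)\rceil$, $B_j=2^jb_{\min}$ and $\lambda_j=B_j/D$. Fix $i$, take the $(r,\Lambda)$-rule of Lemma 3, and set
$$K=384\,r\Lambda=3072\cdot132^iR_i,\qquad \delta=\frac{D}{32r}.$$
A bid is *small* if its amount is at most $D/K$, and *big* otherwise. Only small bids are admissible in supplies and runs. Write $\Phi_j=\Phi_{\lambda_j}$.

**Big bids.** Let $\sigma_u$ be the least cost of a big bid of a device other than $u$, or $\infty$ if there is none. Let $v_u$ be its owner, with ties broken by index. Let $J(\sigma)$ be the least $j$ with $B_j\ge4\sigma$, and put $J(\infty)=R$. For finite $\sigma$,
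$$4\sigma\le B_{J(\sigma)}<8\sigma,\qquad J(\sigma)<R.\tag{2}$$
Call $u$ *starved* if $\sigma_u<\infty$ and $\Phi_{J(\sigma_u)}(U\setminus u)<D/8$.

**Profiles.** Let $F[X,J]$ be the profile that equals $\langle4\Phi_j(X)/D-1\rangle$ for $0\le j<J$ and equals $1$ for $j\ge J$. Define
$$F_u=F[U\setminus u,\,J(\sigma_u)],\qquad T_u=\min\{j:F_u(j)=1\},\qquad G_u(j)=\frac1r\sum_{j'\le j}w_{j'}(F_u).$$

**Blocks.** Let $P_j(u)=\Phi_j(\{1,\dots,u-1\})$. For $0\le j\le R$ and $0\le k<4r$, block $(j,k)$ consists of the devices with $k\delta\le P_j(u)<(k+1)\delta$. Each block has its own run, in increasing order, with price $\lambda_j$ and quota $\delta/6$.

**Algorithm 2: The menu of device $u$**

1. *Small offers.* Find the least $j$ with $w_j(F_u)>0$ and $P_j(u)\ge(1-G_u(j))D/8$. If it exists and $u$ lies in some block $(j,k)$, give $u$ the offers that this block's run makes to it.
2. *Second-price offer.* Offer $p_u=\frac15\min\{4\sigma_u,B_{T_u}\}$ for each big bid of $u$.
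3. *Runner-up offer.* Suppose that $u$ is starved. Give every device $v<u$ with $v\ne v_u$ a *trial menu*. It consists of the price $2\sigma_u$ for big bids, and the small offers that Step 1 would give $v$ if $F_v$ were the step profile $\mathbf 1[j\ge J(\sigma_u)]$. If none of these devices would choose a big bid, raise the price of $u$'s big bids to $2\sigma_u$.

### C. Truthfulness Analysis

**Lemma 4.** *Algorithm 2 is truthful and individually rational.*

### D. Cost and Coverage Analysis

**Lemma 5.** *The social cost of Algorithm 2 is at most $3.5\,\mathrm{OPT}$.*

**Lemma 6.** *Either a big bid wins, or Algorithm 2 serves at least $D/(384r)$.*

**Theorem 2.** *Suppose that finite costs lie in a public range of ratio $\psi$ and the target is feasible. For every $i\ge0$, Algorithm 2 is deterministic, truthful and individually rational, runs in time polynomial in the input length and $i$, and has social cost at most $3.5\,\mathrm{OPT}$. Moreover:*

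*(a) For a suitable $i=\log^*(n\psi)+O(1)$, it serves at least $D/2^{O(\log^*(n\psi))}$, whatever the bid amounts.*

*(b) If no amount exceeds $D/(3072\cdot132^iR_i)$, it serves at least $D/(768\cdot22^i)$.*

For inputs of length $N$, the loss in (a) is $2^{O(\log^*N)}$. Part (b) gives a constant fraction once $D$ exceeds every amount by a suitable multiple of any fixed iterate of $\log(n\psi)$.

## VII. Conclusions

For a single slot with public amounts and a public cost range, determinism and multi-parameter truthfulness together cost at most a factor $2^{O(\log^*(n\psi))}$ in traffic and $3.5$ in social cost. The constants in Theorem 2 are large and have not been optimized. We have not shown that the $\log^*$ loss is necessary, and a constant guarantee for arbitrary bid sizes remains open. Either auction can be run in every slot after truncating amounts to the remaining battery quotas, but we claim neither truthfulness nor competitiveness across slots.

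## References

[1] M. H. Hajiesmaili, L. Deng, M. Chen, and Z. Li. Incentivizing device-to-device load balancing for cellular networks: An online auction design. *IEEE J. Sel. Areas Commun.*, 2017.

[2] R. B. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.

[3] D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM J. Comput.*, 2010.

[4] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM J. Comput.*, 2011.

[5] E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin, and X. Tan. Deterministic budget-feasible clock auctions. In *Proc. of SODA*, 2022.

[6] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *J. ACM*, 2011.

[7] R. Zhou, Z. Li, C. Wu, and M. Chen. Demand response in smart grids: A randomized auction approach. *IEEE J. Sel. Areas Commun.*, 2015.

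[8] R. Neogi, K. Pashkovich, and C. Swamy. Multidimensional budget-feasible mechanism design. arXiv:2508.09367, 2025.

[9] N. Nisan and A. Ronen. Computationally feasible VCG mechanisms. *J. Artif. Intell. Res.*, 2007.

[10] S. Dobzinski and N. Nisan. Mechanisms for multi-unit auctions. *J. Artif. Intell. Res.*, 2010.

[11] A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In *Proc. of SODA*, 2003.

[12] B. Q. Ha and J. D. Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. arXiv:1108.4744, 2011.

[13] B. Vöcking. A universally-truthful approximation scheme for multi-unit auctions. In *Proc. of SODA*, 2012.

[14] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. In *Proc. of STOC*, 2005.

[15] Y. Bartal, R. Gonen, and N. Nisan. Incentive compatible multi unit combinatorial auctions. In *Proc. of TARK*, 2003.

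[16] A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *Proc. of APPROX-RANDOM*, 2013.

[17] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *Proc. of FOCS*, 2015.

[18] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, and U. Stemmer. Privately learning thresholds: Closing the exponential gap. In *Proc. of COLT*, 2020.

## Appendix

### A. Proof of Proposition 1

Let $D=2$, with ample capacities. Device 1 bids amounts $1$ and $2$ for two users. Device 2 bids amount $2$ at cost $100$ for a third user. The greedy rule first selects the bid of least unit cost and then removes its owner. Hence device 1 wins its first bid with costs $(1,3)$ and its second bid with costs $(4,7)$.

Let $\pi_1$ and $\pi_2$ be its payments in these two cases. Truthfulness requires $\pi_1-1\ge\pi_2-3$ and $\pi_2-7\ge\pi_1-4$. These give $3\le\pi_2-\pi_1\le2$, a contradiction. □

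### B. Proof of Lemma 1

Monotonicity and the singleton bound are immediate. Subadditivity holds because restricting a feasible $x$ to a subset of the devices preserves feasibility. For (b), take $x_e=y_e/a_e$.

For (c), suppose that the run collects $Y<Q$ from $X$, so that it visits all of $X$. Let $y_u$ be the amount collected from $u$. Let $\theta_l$ and $\theta_s$ be the fractions of $M_l$ and $C_s$ that are reserved after $X$ has been visited. For an admissible bid $e=(u,l)$ with $u\in X$ and $s=s(u)$, (1) gives
$$g_e\ge a_e\min\{1-\theta_l,\,1-\theta_s\}\ge a_e(1-\theta_l-\theta_s).$$
The simulated utility of $u$ is at most $\lambda y_u$ and at least $\lambda g_e-b_e$. Therefore
$$a_e-b_e/\lambda\le y_u+a_e\theta_l+a_e\theta_s .$$
Multiply by $x_e$, for any $x\in\mathcal P(X)$, and sum. This yields
$$\Phi_\lambda(X)\le\sum_uy_u+\sum_l\theta_lM_l+\sum_s\theta_sC_s=3Y.\qquad\square$$

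### C. Proof of Lemma 2

Define $V$ and $\mu$ like $V_u$ and $\mu_u$, but using all devices. Deleting one device from a fractional solution loses at most $\bar a$ traffic. Hence, for $i<m$,
$$V(t_i)\le V_u(t_i)\le V(t_{i+1})\le V(D)\le\mathrm{OPT}.$$
Averaging and telescoping give
$$\mu\le\mu_u\le\mu+\frac{L(V(D))-L(V(t_0))}{m}.$$
Since $t_0\ge(1-\epsilon)D$, we have $V(D)/V(t_0)\le2\phi$. The numerator is thus at most $\log_{1+\epsilon}(2\phi)+1\le1.1\ln(2\phi)/\epsilon$. The hypothesis gives $m\ge1.1\ln(2\phi)/\epsilon^2$. So all the $\mu_u$ lie in $[\mu,\mu+\epsilon]$.

We also have $L(V(t_0))\le\mu_u\le L(\mathrm{OPT})$. If $|j-\mu_u|\le1$, then
$$(1+\epsilon)^{j-1}\le\mathrm{OPT},\qquad(1+\epsilon)^{j+2}\ge V(t_0).$$
The first inequality gives the bound on $\lambda_j$. The second, with $\bar a\le\epsilon^3D$, gives
$$\Phi_{\lambda_j}(U)\ge t_0-\frac{V(t_0)}{\lambda_j}\ge(1-\epsilon)D-2(Q+\bar a)(1+\epsilon)^3\ge(3/4-2\epsilon)D.\qquad\square$$

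### D. Proof of Theorem 1

The menu of $u$ uses only $\mu_u$ and the predecessors of $u$ in the two runs. This proves truthfulness and individual rationality. Feasibility implies $D\le n\bar a$, so $m\le n$ and the running time is polynomial.

**Payment.** If some $q_u>0$, then $\mu_u$ is within $3/4$ of an even integer. By Lemma 2, this is the nearest even integer to every $\mu_v$. Likewise, if some $q_u<1$, all devices have the same nearest odd integer. So at most one even run and one odd run are used. Each pays at most $\lambda_j(Q+\bar a)\le\mathrm{OPT}/2$.

**Traffic.** Let $q^-$ and $q^+$ be the least and greatest $q_u$. Then $q^+-q^-\le2\epsilon$. Let $X$ be the prefix of devices before which the even run has collected less than $q^+Q$, with $X=\emptyset$ if $q^+=0$. Let $Y_1$ be the amount that this run collects from $X$.

Every device before which the run has collected less than $q^-Q$ really receives its offers. The other devices of $X$ contribute at most $2\epsilon Q+\bar a$. The auction therefore serves at least $Y_1-2\epsilon Q-\bar a$.

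Let $\lambda$ be the smallest price among the runs in use. There are two cases.

- If $q^+=1$, then $Y_1\ge Q$ or $X=U$. By Lemma 1(c), $Y_1\ge\min\{Q,\Phi_\lambda(U)/3\}$.
- If $q^+<1$, every device outside $X$ really receives the odd run's offers, if any. These devices form an initial segment of that run, so the auction also serves at least $Y_2=\min\{Q,\Phi_\lambda(U\setminus X)/3\}$. Since $Y_1\ge\min\{Q,\Phi_\lambda(X)/3\}$, subadditivity gives $\max\{Y_1,Y_2\}\ge\min\{Q,\Phi_\lambda(U)/6\}$.

By Lemma 2, the traffic served is in both cases at least
$$(1/8-\epsilon/3)D-\epsilon D/4-\epsilon^3D\ge(1/8-\epsilon)D.\qquad\square$$

### E. Proof of Lemma 3

View $F$ as the distribution function of a random integer in $[0,R]$. The interior levels are the integers between the least and greatest points of its support.

**Base case.** The mean $\nu=\sum_{j=0}^{R-1}(1-F(j))$ is $R$-Lipschitz in $F$. Put $w_j=\langle2-2|j-\nu|\rangle$. Only $\lfloor\nu\rfloor$ and $\lceil\nu\rceil$ can have positive weight. Both are interior, and the nearer one has weight $1$. This is a $(2,2R)$-rule, which proves the case $i=0$.

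**Inductive step.** Let $w'$ be an $(r',\Lambda')$-rule for length $R_1$. We build a $(22r',\max\{6\Lambda',24\})$-rule for length $R$. The lemma then follows by induction.

A *cell of scale $d\ge0$* is an integer interval $[k2^d,(k+1)2^d-1]$ with $k\ge0$. The *mass* of a cell $[x,y]$ is $F(y)-F(x-1)$. Let $H(d)$ be the largest mass at scale $d$. Then $H$ is nondecreasing, $H(R_1)=1$, and $H(d)\le2H(d-1)$ for $d\ge1$.

Put $E(d)=\langle3H(d)-1\rangle$ for $d\ge0$ and $E(d)=0$ for $d<0$. This is a profile of length $R_1$, and the map $F\mapsto E$ is $6$-Lipschitz. For $j\ge0$, define
$$w_j(F)=\max_{d,I}\ \min\big\{w'_d(E),\ \langle12\,\mathrm{mass}(I)-1\rangle,\ \langle6F(j)\rangle,\ \langle6-6F(j-1)\rangle\big\}.$$
The maximum is over $0\le d\le R_1$ and cells $I$ of scale $\max\{d-1,0\}$ that have $j$ as an endpoint. For $j<0$, put $w_j=0$.

The four terms have Lipschitz constants $6\Lambda'$, $24$, $6$ and $6$. The last two force every level of positive weight to be interior. At most $r'$ values of $d$ contribute, each through at most $11$ cells of mass greater than $1/12$. So at most $22r'$ weights are positive.

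It remains to find a weight equal to $1$. Choose $d$ with $w'_d(E)=1$. Since $d$ is interior for $E$, we have $H(d)>1/3$, and either $d=0$ or $H(d-1)<2/3$.

If $d=0$, a singleton cell $\{j\}$ has mass greater than $1/3$, and $w_j=1$. Otherwise, a heaviest cell $[x,y]$ of scale $d-1$ has mass strictly between $1/6$ and $2/3$.

- If $F(x-1)\ge1/6$, then $F(x)\ge1/6$ and $F(x-1)<5/6$, so $w_x=1$.
- If $F(x-1)<1/6$, then $1/6<F(y)<5/6$, so $w_y=1$.

Only cells that meet $[0,R]$ need to be examined, so the computation takes polynomial time. □

### F. Proof of Lemma 4

The quantities $\sigma_u$, $v_u$, $F_u$, $T_u$ and $G_u$, and whether $u$ is starved, depend only on the other devices. The block of $u$ at each level, its predecessors in that block, and their simulated choices depend only on devices $1,\dots,u-1$. The trial menus and trial choices in Step 3 depend only on those devices and on $(\sigma_u,v_u)$. Hence the menu of $u$ does not depend on its report. □

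### G. Proof of Lemma 5

We first record facts that are also used in the next proof. Let $u^*$ own the cheapest big bid, with ties broken by index, and let $\beta_1$ be its cost. If there is no finite big bid, take $u^*=1$ and $\beta_1=\infty$. Put $\beta_2=\sigma_{u^*}$ and $J=J(\beta_1)$. Every $u\ne u^*$ has $\sigma_u=\beta_1$, and $v_u=u^*$ if $\beta_1$ is finite.

- **(F1)** Every small offer to $u$ is at most $B_{T_u}/K$, because interior levels of $F_u$ are at most $T_u$. Also $p_u\ge B_{T_u}/10$, by (2) and $T_u\le J(\sigma_u)$.
- **(F2)** A device $u\ne u^*$ never accepts the second-price offer, because $p_u<\beta_1$.
- **(F3)** If some $u\ne u^*$ is starved, then $\Phi_J(U)<D/8+D/K\le D/4$. Hence $F_v$ is the step profile at $J$ for every $v\ne u^*$, and the small offers in its trial menu are its real small offers.

Fix an optimal solution. If it uses a big bid, then $\beta_1\le\mathrm{OPT}$, and (2) gives $B_{T_u}<8\,\mathrm{OPT}$ for $u\ne u^*$.

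If it uses only small bids, Lemma 1 gives, for all $u$ and $j$,
$$\Phi_j(U\setminus u)\ge D\,(1-1/K-\mathrm{OPT}/B_j).\tag{3}$$
We have $T_u\ge1$, since $\Phi_0\equiv0$ by (1) and $J(\sigma_u)\ge2$. By the definition of $T_u$, $\Phi_{T_u-1}(U\setminus u)<D/2$. So (3) gives $B_{T_u}\le5\,\mathrm{OPT}$ for every $u$. For a starved $u$, (3) gives $B_{J(\sigma_u)}<2\,\mathrm{OPT}$, and hence $2\sigma_u<\mathrm{OPT}$. In this case, every price on every menu is at most OPT.

We now bound three contributions to the cost.

**Small winners other than $u^*$.** Each wins the bid that it chooses in a block run, at a level with $B_j\le8\,\mathrm{OPT}$. Since $D/K\le\delta/12$, a block run collects at most $\delta/4$. The $4r$ runs of level $j$ therefore pay at most $\lambda_jr\delta=B_j/32$. Summing the geometric series gives at most $\mathrm{OPT}/2$.

**Big winners other than $u^*$.** By (F2), such a winner accepts the runner-up offer. By (F3), its real menu is its trial menu. It thus prevents every later device other than $u^*$ from receiving that offer. So there is at most one such winner. Its cost is at most its price $2\beta_1$, which is at most $2\,\mathrm{OPT}$ in both cases.

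**The device $u^*$.** If the optimal solution uses only small bids, the cost of $u^*$ is at most its price, and so at most OPT. Otherwise $\beta_1\le\mathrm{OPT}$. All big bids of $u^*$ carry the same price, so if it wins one, its cost is $\beta_1$. If it wins a small bid with price $\pi$ and cost $b$, then $\pi-b\ge p_{u^*}-\beta_1$. Since $\pi\le p_{u^*}$ by (F1), we get $b\le\beta_1$.

The total is at most $3.5\,\mathrm{OPT}$. □

### H. Proof of Lemma 6

We keep the notation of the preceding proof.

**Case 1: $\Phi_J(U)<D/8$.** We show that a big bid wins. First, $\beta_1$ is finite. Otherwise $J=R$, the optimal solution uses only small bids, and $\mathrm{OPT}\le nb_{\max}\le B_R/8$. Lemma 1(b) would then give $\Phi_R(U)\ge7D/8$. It follows that every $u\ne u^*$ is starved.

Suppose that $\beta_2\le\frac32\beta_1$. In its trial menu, the device $v_{u^*}$ gets utility at least $\beta_1/2$ from a big bid. Its small offers are at most $B_J/K<8\beta_1/K<\beta_1/2$. So some device other than $u^*$ would choose a big bid from its trial menu. The first such device receives the runner-up offer and, by (F3), accepts it.

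Suppose instead that $\beta_2>\frac32\beta_1$, and write $T=T_{u^*}$. Since $\Phi_j(U\setminus u^*)<D/8$ for $j\le J$, either $T\ge J+1$ or $T=J(\beta_2)=J$. By (2), $B_T\ge8\beta_1$ in the first case and $B_T\ge4\beta_2$ in the second. Either way $B_T\ge6\beta_1$, so $p_{u^*}\ge\frac65\beta_1$. With (F1), this gives
$$p_{u^*}-\beta_1\ \ge\ p_{u^*}/6\ \ge\ B_T/60\ >\ B_T/K .$$
Thus $u^*$ prefers its cheapest big bid to every small offer.

**Case 2: $\Phi_J(U)\ge D/8$.** Assume that no big bid wins. Put $F=F[U,J]$, and define $G$ from $F$ as $G_u$ is defined from $F_u$. Choose $j$ with $w_j(F)=1$. Since $j$ is interior, either $j=J$, or $j<J$ and $\Phi_j(U)>D/4$. In both cases $\Phi_j(U)\ge D/8$.

For $u\ne u^*$, Lemma 1(a) gives $\|F_u-F\|_\infty\le4/K$. The two weight vectors have at most $2r$ positive coordinates in total, so their $\ell_1$ distance is at most $8r\Lambda/K=1/48$. Hence $w_j(F_u)>0$ and $\|G_u-G\|_\infty\le1/(4r)$.

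Consider the interval
$$W=\Big[\,1-G(j)+\tfrac1{4r},\ \ 1-G(j-1)-\tfrac1{4r}\Big)\subseteq[0,1].$$
Every $u\ne u^*$ with $8P_j(u)/D\in W$ selects level $j$ in Step 1. Indeed, $P_j(u)\ge(1-G_u(j))D/8$, while for every $j'<j$,
$$P_{j'}(u)\le P_j(u)<(1-G_u(j-1))D/8\le(1-G_u(j'))D/8 .$$

Since $G(j)-G(j-1)=1/r$, the interval $W$ has length $1/(2r)$. It therefore contains $[\frac k{4r},\frac{k+1}{4r})$ for some $0\le k<4r$. So every device of block $(j,k)$, except possibly $u^*$, really receives that block's offers.

The prefix supplies $P_j(1),\dots,P_j(n+1)$ rise from $0$ to $\Phi_j(U)\ge(k+1)\delta$ in steps of at most $D/K$. By subadditivity, the block has supply at least $\delta-D/K\ge\delta/2$. By Lemma 1(c), its run collects at least $\delta/6$.

No device chooses a big bid, so every simulated winner of this run other than $u^*$ really wins its simulated bid. The auction thus serves at least
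$$\delta/6-D/K\ \ge\ \delta/12\ =\ D/(384r).\qquad\square$$

### I. Proof of Theorem 2

Lemmas 4 and 5 give the incentive and cost claims. The auction solves $O(nR)$ linear programs, evaluates the rule of Lemma 3, and simulates polynomially many runs. Since $R$ is polynomial in the input length, so is the running time.

By (1), a winning big bid serves more than $D/K$ on its own. Lemma 6 therefore guarantees at least $D/K$ on every instance. For some $i=\log^*(n\psi)+O(1)$ we have $R_i\le2$, and then $K=2^{O(\log^*(n\psi))}$. This proves (a).

Under the hypothesis of (b) there are no big bids, so Lemma 6 gives $D/(384r)=D/(768\cdot22^i)$. □
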